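# No tensor improves the Gaussian rate for edge disagreement (Two-sided bound at every fixed order, Q&A)

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Edge disagreement.**

Fix an order $m\ge2$. A permutation $\pi\in S_n$ acts on all modes of $\mathcal A\in\mathbb R^{n^{\otimes m}}$ by $(\pi\circ\mathcal A)_{\pi\circ\boldsymbol\omega}=\mathcal A_{\boldsymbol\omega}$. Let $\bar{\mathcal A}$ be the average of $\pi\circ\mathcal A$ over $S_n$, and put
$$\mathcal E_{\mathcal A}(\pi)=\|\pi\circ\mathcal A-\mathcal A\|_F^2,\qquad D^{m,E}_\pi=\{\boldsymbol\omega\in[n]^m:\pi\circ\boldsymbol\omega\ne\boldsymbol\omega\},\qquad \delta_n=\sqrt{\frac{\log n}{n^{m-1}}}.$$
The analysis of the MLE for tensor matching in Hu (2022) rests on Proposition 2 of that note. If $\mathcal A$ has i.i.d. standard Gaussian entries, then with high probability
$$\epsilon(\mathcal A):=\max_{\pi\ne\mathrm{id}}\frac{\big|\mathcal E_{\mathcal A}(\pi)-2|D^{m,E}_\pi|\big|}{|D^{m,E}_\pi|}\le C\delta_n. \tag{1}$$
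As in Ganassali (2020), this comes from the Hanson–Wright inequality and a union bound over permutations.

One might hope that a designed tensor avoids the cost of the union bound. We show that none does: for fixed $m\ge2$ and large $n$, **every real tensor has $\epsilon(\mathcal A)\ge c\,\delta_n$, logarithm included.** No boundedness, sign, symmetry or pseudorandomness is assumed.

**Earlier work.**

Erdős and Spencer (1972) and Bollobás and Scott (2011, 2015a) prove lower bounds of order $n^{(m+1)/2}$ for the fluctuation of the overlap of two deterministic hypergraphs, under non-degeneracy conditions. In our scaling this is $n^{-(m-1)/2}$. For general pairs no logarithm can be added, as a clique against a random hypergraph shows. Bollobás and Scott (2015b) and Ma, Naves and Sudakov (2015) obtain the extra $\sqrt{\log n}$ when both hypergraphs are random.

Inequality (1) also describes a Johnson–Lindenstrauss embedding of $n!$ points into dimension $n^m$. For these parameters the rank bound of Alon (2003) can give at most $n^{-(m-1)/2}$. Larsen and Nelson (2017) remove the logarithmic loss in that bound, but for specially constructed point sets.

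The closest argument is that of Lee, Loh and Sudakov (2013) on isomorphic subgraphs of an arbitrary graph. We take from them the idea of matching one side at random and exploiting large deviations on the other side. They count edges, so their sums have no cancellation. The use of disjoint transpositions and the extraction of one coefficient of a polynomial follow Bollobás and Scott. The change of measure below is a variant of the classical Riesz product.

**Standard facts.**

Let $S^\lambda$ be the irreducible representation of $S_n$ with shape $\lambda$, and call $n-\lambda_1$ its *level*. For large $n$, facts (F1)–(F3) follow from Young's rule and Frobenius' formula; see Diaconis (1988). For (F4), see O'Donnell (2014, Chapter 9).

- **(F1)** The space $\mathbb R^{n^{\otimes m}}$ is an orthogonal sum of $O_m(1)$ irreducibles of level at most $m$. Each irreducible of level $k$ occurs in $\mathbb R^{n^{\otimes k}}$.
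- **(F2)** An irreducible of level $k\le m$ contains a nonzero vector negated by each of $k$ given disjoint transpositions. (The reason is that $(n-k,k)$ dominates $\lambda$.)
- **(F3)** On an irreducible of level $k\le m$, the average of all transpositions acts as a scalar $r_\lambda=1-2k/n+O_m(n^{-2})$.
- **(F4)** A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb E|f|\ge c_k(\mathbb Ef^2)^{1/2}$.

**Alignment forms.**

Let $\mathcal K$ be the convex hull of the $N\times N$ signed permutation matrices. It consists of the matrices whose rows and columns all have $\ell_1$ norm at most $1$. For an array $B:[N]^k\to\mathbb R^d$, define
$$\Phi_B(P_1,\dots,P_k)=\sum_{e,e'\in[N]^k}\langle B_e,B_{e'}\rangle\prod_{i=1}^kP_i(e_i,e'_i).$$
Let $\|\Phi_B\|$ be the maximum of $|\Phi_B|$ over $P_1,\dots,P_k\in\mathcal K$ such that **at least one $P_i$ has zero diagonal**.

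The *mass* of $e$ is $p(e)=|B_e|^2$. For $W\subseteq[k]$ and $x\in[N]^W$, let $p_W(x)=\sum_{e:e_W=x}p(e)$. We call $B$ *$K$-balanced* if its total mass is $1$ and $p_{\{i\}}(v)\le K/N$ for all $i$ and $v$.

The letters $c,C$ denote positive constants that depend only on the fixed parameters $m,k,d,K$.

## 2 Theorem

**Theorem 1** (Cycle type cannot predict edge disagreement). *For every $m\ge2$ there are $c_m>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every $\mathcal A\in\mathbb R^{n^{\otimes m}}$, some two permutations $\pi,\pi'$ of the same cycle type satisfy*
$$\mathcal E_{\mathcal A}(\pi)-\mathcal E_{\mathcal A}(\pi')\ge c_m\sqrt{\frac{\log n}{n^{m-1}}}\;\|\mathcal A-\bar{\mathcal A}\|_F^2.$$

**Corollary 1** (Optimality of (1)). *Fix $m\ge2$ and let $n$ be large. Let $h\ge0$ be a function on $S_n$ that depends only on the cycle type, with average $\bar h$. Then every real tensor $\mathcal A$ of order $m$ satisfies*
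$$\max_\pi|\mathcal E_{\mathcal A}(\pi)-h(\pi)|\ge c\,\delta_n\bar h.$$
*In particular, $\inf_{\mathcal A}\epsilon(\mathcal A)=\Theta_m(\delta_n)$.*

**Corollary 2** (Self-overlap of hypergraphs). *Fix $m\ge2$ and let $n$ be large. For every $m$-uniform hypergraph $H$ on $[n]$ with edge density $q$, some two permutations $\pi,\pi'$ of the same cycle type satisfy*
$$|H\cap\pi H|-|H\cap\pi'H|\ge c\,q(1-q)\,n^{(m+1)/2}\sqrt{\log n}.$$
*The uniformly random hypergraph attains this order.*

*Proof of Theorem 1.* For a function $f$ on $S_n$, let $\operatorname{osc}(f)$ be the maximum of $|f(\pi)-f(\pi')|$ over conjugate pairs. Put $F_{\mathcal A}(\pi)=\langle\pi\circ\mathcal A,\mathcal A\rangle$. Since $\mathcal E_{\mathcal A}=2\|\mathcal A\|_F^2-2F_{\mathcal A}$, it suffices to bound $\operatorname{osc}(F_{\mathcal A})$ from below. We may assume $\mathcal A\ne\bar{\mathcal A}$. We reduce the problem to a bound for alignment forms, stated afterwards as Proposition 1.

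*Step 1: isolate one level.* For some $1\le k\le m$, the level-$k$ component $\mathcal G$ of $\mathcal A$ satisfies $\|\mathcal G\|_F^2\ge\|\mathcal A-\bar{\mathcal A}\|_F^2/m$. Rescale so that $\|\mathcal G\|_F=1$.

Let $(Mf)(\pi)$ be the average of $f(\tau\pi)$ over transpositions $\tau$. This operator does not increase $\operatorname{osc}$. We have $F_{\mathcal A}=\sum_\lambda F_{\mathcal A_\lambda}$, where the $\mathcal A_\lambda$ are the isotypic components. By (F3), $M^n$ multiplies $F_{\mathcal A_\lambda}$ by
$$t_\lambda=r_\lambda^n=\exp(-2(n-\lambda_1))+O(1/n).$$
With products over the shapes of level at most $m$, set
$$g_0(t)=\prod_{\text{level}(\lambda)\ne k}(t-t_\lambda),\qquad g(t)=1-\prod_{\text{level}(\lambda)=k}\Big(1-\frac{g_0(t)}{g_0(t_\lambda)}\Big).$$
The polynomial $g$ has bounded degree and bounded coefficients. Moreover, $g(t_\lambda)$ is $1$ at level $k$ and $0$ at the other levels. Hence $g(M^n)F_{\mathcal A}=F_{\mathcal G}$, and $\operatorname{osc}(F_{\mathcal G})\le C\operatorname{osc}(F_{\mathcal A})$. It remains to prove
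$$\operatorname{osc}(F_{\mathcal G})\ge c\,\delta_n. \tag{2}$$
By (F1), an equivariant isometry lets us regard $\mathcal G$ as a tensor of order $k$ whose entries are vectors of bounded dimension.

*Step 2: build an array.* Let $N$ be the largest perfect square not exceeding $n/(2k)$. Choose $kN$ disjoint ordered pairs of points of $[n]$, indexed by $(i,v)\in[k]\times[N]$. Let $\tau_{i,v}$ transpose pair $(i,v)$. For $e\in[N]^k$, consider the orthogonal projection
$$\Pi_e=\prod_{i=1}^k\frac{1-\tau_{i,e_i}}2.$$
Its range is supported on the $k!2^k$ index tuples that contain exactly one point from each of the $k$ pairs. In particular, the $\Pi_e$ are mutually orthogonal. Order these tuples by a rule that does not depend on $e$, and list the entries of $\Pi_e\mathcal G$ as a vector $B_e\in\mathbb R^d$, where $d\le C$.

Average $\Pi_e$ over all choices of the pairs. By Schur's lemma, the result acts on $S^\lambda$ as the scalar $\operatorname{rank}(\Pi_e|_{S^\lambda})/\dim S^\lambda$. At level $k$ this is at least $n^{-k}$, by (F1) and (F2). We can therefore fix the pairs so that
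$$c_0:=(3k)^{-k}\le\sum_e|B_e|^2\le1.$$

*Step 3: show that $\|\Phi_B\|\le\operatorname{osc}(F_{\mathcal G})$.* For $\sigma=(\sigma_1,\dots,\sigma_k)\in S_N^k$, let $\pi_\sigma$ send pair $(i,v)$ to pair $(i,\sigma_iv)$ in order, and fix all unpaired points. For $x\in\{\pm1\}^{k\times N}$, let $\tau_x$ be the product of the $\tau_{i,v}$ with $x_{i,v}=-1$.

Each index tuple meets at most $k$ pairs, so $f(x)=F_{\mathcal G}(\pi_\sigma\tau_x)$ is a multilinear polynomial of degree at most $k$. The transpositions outside $e$ fix $\Pi_e\mathcal G$. Hence the coefficient of $\prod_ix_{i,e_i}$ in $f$ is
$$\langle\pi_\sigma\Pi_e\mathcal G,\mathcal G\rangle=\langle\pi_\sigma\Pi_e\mathcal G,\Pi_{\sigma e}\mathcal G\rangle=\langle B_e,B_{\sigma e}\rangle.$$
Let $y_1,\dots,y_k\in\{0,\pm1\}^N$, and let $P_i$ have the entries $P_i(v,\sigma_iv)=y_{i,v}$ and zeros elsewhere. Then
$$\Phi_B(P_1,\dots,P_k)=2^{-k}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,f(s_1y_1,\dots,s_ky_k), \tag{3}$$
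because the right side keeps only the monomials with one variable from each mode. Evaluating $f$ at a zero coordinate amounts to averaging over a uniform sign there.

Suppose that, for some $i$, the vector $y_i$ has a zero on every cycle of $\sigma_i$, fixed points included. The cycle type of $\pi_\sigma\tau_x$ depends on $x$ only through the products of the signs along the cycles of $\sigma$. By adjusting one free sign per cycle, we can couple the random completions of $y_i$ and $-y_i$ so that these products agree. Pairing the terms $s_i=\pm1$ in (3) gives $|\Phi_B(P_1,\dots,P_k)|\le\operatorname{osc}(F_{\mathcal G})/2$.

A signed permutation matrix with its diagonal erased is a sum of two matrices of this kind: split off one entry from each nontrivial cycle. Every member of $\mathcal K$ with zero diagonal is a convex combination of such erased matrices. The claim follows by multilinearity.

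*Step 4: balance the array.* Let $K_0=5k/c_0$ and $J_i=\{v:p_{\{i\}}(v)>K_0/N\}$, so that $|J_i|\le N/K_0$.

Suppose first that, for some $i$, the tuples with $e_i\in J_i$ have mass at least $c_0/(2k)$. Let $\pi$ be uniform in the group generated by $\{\tau_{i,v}:v\in J_i\}$. Then
$$\mathbb E\,\mathcal E_{\mathcal G}(\pi)\ge2\sum_{e:e_i\in J_i}\|\Pi_e\mathcal G\|_F^2\ge c_0/k.$$
Simultaneous diagonalization shows that $\mathcal E_{\mathcal G}$ is subadditive on products of commuting transpositions. By (F3), a uniformly random conjugate $\pi'$ of $\pi$ therefore satisfies
$$\mathbb E\,\mathcal E_{\mathcal G}(\pi')\le|J_i|\cdot5k/n\le c_0/(2k).$$
Thus $\operatorname{osc}(F_{\mathcal G})\ge c$, and (2) holds.

Otherwise, set $B_e=0$ whenever $e_i\in J_i$ for some $i$. Mass at least $c_0/2$ remains. The norm $\|\Phi_B\|$ does not increase, since the change amounts to erasing rows and columns of the $P_i$. After rescaling by a bounded factor, $B$ is $K$-balanced with $K=2K_0/c_0$.

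If $k\ge2$, Proposition 1 and Step 3 give (2), because $k\le m$.

If $k=1$, take $P_1(v,v')=\operatorname{sign}\langle B_v,B_{v'}\rangle/N$ off the diagonal and zero on it. We have $|\langle B_v,B_{v'}\rangle|\le K/N$ and $\sum_{v,v'}\langle B_v,B_{v'}\rangle^2=\|\sum_vB_vB_v^\top\|_F^2\ge1/d$. Hence $\|\Phi_B\|\ge K^{-1}(1/d-K/N)\ge c$, and (2) holds again. $\square$

*Proof of Corollary 1.* Call the maximum $\Delta$. The average of $\mathcal E_{\mathcal A}$ over $S_n$ is $2\|\mathcal A-\bar{\mathcal A}\|_F^2$, and it is at least $\bar h-\Delta$. Theorem 1 gives $2\Delta\ge c_m\delta_n(\bar h-\Delta)/2$, so $\Delta\ge c\delta_n\bar h$. For $h(\pi)=2|D^{m,E}_\pi|$ we have $\bar h\ge2n^{m-1}(n-1)$, and $\epsilon(\mathcal A)\ge\Delta/n^m$. The matching upper bound is (1). $\square$

*Proof of Corollary 2.* The adjacency tensor satisfies $F_{\mathcal A}(\pi)=m!\,|H\cap\pi H|$ and $\|\mathcal A-\bar{\mathcal A}\|_F^2=m!\binom nm q(1-q)$, so Theorem 1 applies. For uniformly random $H$, the mean overlap depends only on the cycle type, and one edge changes the overlap by at most $2$. The bounded differences inequality and a union bound over $S_n$ give the upper bound. $\square$

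**Proposition 1** (Lower bound for alignment forms). *Fix $k\ge2$, $d$ and $K$, and let $N$ be a large perfect square. Every $K$-balanced array $B:[N]^k\to\mathbb R^d$ satisfies*
$$\|\Phi_B\|\ge c\sqrt{\frac{\log N}{N^{k-1}}}.$$

*Proof of Proposition 1.* Write $L=\log N$ and $b=\sqrt N$. We may assume
$$\|\Phi_B\|\le\sqrt L\,N^{-(k-1)/2}. \tag{4}$$
Call $e$ *heavy* if $p_W(e_W)>N^{1/5-(|W|+1)/2}$ for some nonempty $W\subseteq[k]$. Let $\tilde B$ be $B$ with its heavy entries set to zero. By Proposition 2 below, this removes mass at most $N^{-1/20}$.

*Step 1: randomize modes $2,\dots,k$.* We draw independent uniform signed permutation matrices $P_2,\dots,P_k$ in two stages.

1. Draw $P_3,\dots,P_k$. Independently, draw two uniform ordered partitions of $[N]$ into $b$ blocks of size $b$, one for the rows of $P_2$ and one for its columns.
2. For each $\ell\in[b]$, independently draw a uniform signed bijection $P_{2,\ell}$ from row block $\ell$ to column block $\ell$. Put $P_2=\sum_\ell P_{2,\ell}$.

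Let $\mathbb E_*$ denote expectation conditional on the first stage. For a *cell* $\alpha\in[N]^2$ with matrix unit $E_\alpha$, define
$$Y_\alpha=N^{\frac{k+1}2}\Phi_B(E_\alpha,P_2,\dots,P_k),\qquad Z_{\alpha,\ell}=N^{\frac{k+1}2}\Phi_{\tilde B}(E_\alpha,P_{2,\ell},P_3,\dots,P_k),$$
$$X_\alpha=\sum_\ell Z_{\alpha,\ell},\qquad V_\alpha=\mathbb E_*X_\alpha^2.$$
Given the first stage, the vectors $(Z_{\alpha,\ell})_\alpha$ for $\ell\in[b]$ are independent and symmetric.

We write $\operatorname{Av}$ for the average over cells. When two cells appear, it is the average over $\alpha=(v,v')$ and $\beta=(v,v'')$, with $v,v',v''\in[N]$. Transposing all the $P_i$ shows that each estimate for rows also holds for columns.

It suffices to construct a random matrix $z\ge0$ with zero diagonal, all of whose row and column *means* are at most a constant $2C_1$, such that
$$\operatorname{Av}\mathbb E\,z_\alpha|Y_\alpha|\ge c\sqrt L. \tag{5}$$
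Indeed, the matrix $P_1(\alpha)=\operatorname{sign}(Y_\alpha)z_\alpha/(2C_1N)$ then lies in $\mathcal K$, and
$$\Phi_B(P_1,\dots,P_k)=\frac{N^{-(k-1)/2}}{2C_1}\operatorname{Av}z_\alpha|Y_\alpha|.$$

Distinct entries of $P_i$ are uncorrelated, and each has second moment $1/N$. Therefore
$$\operatorname{Av}\mathbb EX_\alpha^2=\Big\|\sum_e\tilde B_e\tilde B_e^\top\Big\|_F^2\in\Big[\frac{1-o(1)}d,\,1\Big],\qquad \operatorname{Av}\mathbb E(Y_\alpha-X_\alpha)^2\le2N^{-1/20}. \tag{6}$$
Diagonal cells contribute at most $\sum_vp_{\{1\}}(v)^2\le K/N$ to the first average. With $\eta=1/(10d)$, the off-diagonal cells thus contribute at least $9\eta$.

By Proposition 3(a), the row and column means of $(X_\alpha^2)$ have bounded second moment on average. Choose $C_1$ so large that the cells lying in a row or column with mean above $C_1$ contribute at most $\eta$ to $\operatorname{Av}\mathbb EX_\alpha^2$. By Jensen's inequality, we can arrange the same for the matrix $(V_\alpha)$.

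*Step 2: the case of large values.* Suppose the off-diagonal cells with $X_\alpha^2>L$ contribute at least $4\eta$. Among these, keep the cells with $|Y_\alpha|\ge|X_\alpha|/2$ whose row and column means of $X^2$ are at most $C_1$. Put $z_\alpha=X_\alpha^2$ on the kept cells and $z_\alpha=0$ elsewhere.

If $|Y_\alpha|<|X_\alpha|/2$, then $X_\alpha^2\le4(Y_\alpha-X_\alpha)^2$. So (6) gives $\operatorname{Av}\mathbb Ez_\alpha\ge2\eta$. Since $|Y_\alpha|\ge\sqrt L/2$ on the kept cells, (5) follows.

From now on, we may assume that the off-diagonal cells with $X_\alpha^2\le L$ contribute at least $5\eta$.

*Step 3: good cells.* Let $\hat Z_{\alpha,\ell}=Z_{\alpha,\ell}\mathbb 1\{|Z_{\alpha,\ell}|\le L\}$ and $\hat V_\alpha=\sum_\ell\mathbb E_*\hat Z_{\alpha,\ell}^2\le V_\alpha$. Call an off-diagonal cell *good* if its row and column means of $V$ are at most $C_1$ and
$$\hat V_\alpha\ge\eta,\qquad V_\alpha\le L^2,\qquad\max_\ell\mathbb E_*Z_{\alpha,\ell}^2\le L^{-2}.$$
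Goodness is determined by the first stage.

By Markov's inequality, (6) and Proposition 3(d), each of the events
$$V_\alpha>L^2,\qquad\max_\ell|Z_{\alpha,\ell}|>L,\qquad\max_\ell\mathbb E_*Z_{\alpha,\ell}^2>L^{-2}$$
has average probability $O(L^{-2})$. Excluding them costs $O(1/L)$ of the contribution of the cells with $X_\alpha^2\le L$. Outside the second event we have $X_\alpha=\sum_\ell\hat Z_{\alpha,\ell}$, and this sum has conditional second moment $\hat V_\alpha$. So the off-diagonal cells outside the first and third events contribute at least $4\eta$ to $\operatorname{Av}\mathbb E\hat V_\alpha$. The other two requirements cost at most $\eta$ each. Hence
$$\operatorname{Av}\mathbb E\big[\hat V_\alpha\mathbb 1\{\alpha\text{ is good}\}\big]\ge2\eta. \tag{7}$$

*Step 4: a change of measure for each good cell.* Let $\kappa(y)=|y|\,\mathbb 1\{|y|>1/2\}$. For good $\alpha$, set
$$\theta_\alpha=\frac1{10}\sqrt{L/\hat V_\alpha}\le C\sqrt L,\qquad y_{\alpha,\ell}=\theta_\alpha\hat Z_{\alpha,\ell},$$
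$$\xi_{\alpha,\ell}=y_{\alpha,\ell}+\kappa(y_{\alpha,\ell})-\mathbb E_*\kappa(y_{\alpha,\ell}),\qquad\Lambda_\alpha=\prod_\ell(1+\xi_{\alpha,\ell}).$$
The linear term biases the signs of small summands. The term $\kappa$ makes large summands more frequent.

We always have $1+y+\kappa(y)\ge1/2$. Also $\mathbb E_*\kappa(y_{\alpha,\ell})\le2\mathbb E_*y_{\alpha,\ell}^2\le C/L$. Thus every factor of $\Lambda_\alpha$ is nonnegative, and $\mathbb E_*\Lambda_\alpha=1$. The blocks remain independent under the density $\Lambda_\alpha$. By symmetry of $Z_{\alpha,\ell}$,
$$\mathbb E_*\Lambda_\alpha X_\alpha=\theta_\alpha\hat V_\alpha\ge\frac{\sqrt{\eta L}}{10},\qquad \mathbb E_*\Lambda_\alpha X_\alpha^2\le(\theta_\alpha\hat V_\alpha)^2+(1+2\theta_\alpha L)V_\alpha\le L^C. \tag{8}$$

For good $\alpha,\beta$, let $S_{\alpha\beta}=\sum_\ell\mathbb E_*\xi_{\alpha,\ell}\xi_{\beta,\ell}$. By symmetry, the cross terms between $y$ and $\kappa(y)$ vanish. Hence $S_{\alpha\alpha}\le2\sum_\ell\mathbb E_*y_{\alpha,\ell}^2=L/50$, and $S_{\alpha\beta}\le L/50$ by Cauchy–Schwarz. Since $\mathbb E_*\Lambda_\alpha\Lambda_\beta\le\exp(S_{\alpha\beta})$, we get
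$$\mathbb E_*\Lambda_\alpha^2\le N^{1/50},\qquad\mathbb E_*\Lambda_\alpha\Lambda_\beta-1\le N^{1/50}\max(S_{\alpha\beta},0). \tag{9}$$

The same symmetry gives
$$S_{\alpha\beta}\le\sum_\ell\mathbb E_*\big[y_{\alpha,\ell}y_{\beta,\ell}+\kappa(y_{\alpha,\ell})\kappa(y_{\beta,\ell})\big].$$
The bracket equals $\theta_\alpha\theta_\beta Z_{\alpha,\ell}Z_{\beta,\ell}$ unless $\max(|Z_{\alpha,\ell}|,|Z_{\beta,\ell}|)>1/L$. On that event, it differs from this value by at most $3\theta_\alpha\theta_\beta|Z_{\alpha,\ell}Z_{\beta,\ell}|$. The conditional probabilities of these events sum to at most $L^2(V_\alpha+V_\beta)\le2L^4$. By Cauchy–Schwarz,
$$S_{\alpha\beta}\le L^C\Big(|\mathbb E_*X_\alpha X_\beta|+\Big(\sum_\ell\mathbb E_*Z_{\alpha,\ell}^2Z_{\beta,\ell}^2\Big)^{1/2}\Big). \tag{10}$$

*Step 5: construct $z$.* Put $w_\alpha=\hat V_\alpha\Lambda_\alpha$ on good cells and $w_\alpha=0$ elsewhere. By (7) and (8),
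$$\operatorname{Av}\mathbb E\,w_\alpha|X_\alpha|\ge c\sqrt L. \tag{11}$$
Let $R_v$ be the mean of row $v$ of $w$. Then $\mathbb E_*R_v\le C_1$. By (9), (10) and Proposition 3(b) and (c),
$$\frac1N\sum_v\mathbb E(R_v-\mathbb E_*R_v)^2\le L^CN^{1/50-1/40}=L^CN^{-1/200}.$$

Obtain $z$ from $w$ by erasing every row and column whose mean exceeds $2C_1$. On an erased row, $R_v\le2(R_v-\mathbb E_*R_v)^2/C_1$, and likewise for columns. Hence $\operatorname{Av}\mathbb E(w_\alpha-z_\alpha)\le L^CN^{-1/200}$. Cauchy–Schwarz with (8), (9) and (6) now gives
$$\operatorname{Av}\mathbb E(w_\alpha-z_\alpha)|X_\alpha|\le\big(\operatorname{Av}\mathbb E(w_\alpha-z_\alpha)\big)^{1/2}\big(\operatorname{Av}\mathbb Ew_\alpha X_\alpha^2\big)^{1/2}=o(1),$$
$$\operatorname{Av}\mathbb E\,z_\alpha|Y_\alpha-X_\alpha|\le CL^2N^{1/100-1/40}=o(1).$$
Together with (11), these prove (5). $\square$

For $U\subseteq[k]$, the *$U$-flattening* of a scalar array is its matrix with rows indexed by $[N]^U$ and columns indexed by the remaining modes.

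**Proposition 2** (Structure of an array with small alignment form). *Let $B$ be as in Proposition 1, and assume (4).*

*(a) The heavy entries have total mass at most $N^{-1/20}$.*

*(b) For $\emptyset\ne U\subsetneq[k]$, the $U$-flattening of each of the $d$ components of $\tilde B$ has operator norm at most $2N^{-1/40}$.*

*Proof of Proposition 2.* (a) Suppose the claim fails. To each heavy $e$, assign a nonempty $W$ that maximizes $p_W(e_W)N^{|W|/2}$. Cover $\mathbb R^d$ by boundedly many cones, within each of which $\langle u,u'\rangle\ge|u||u'|/2$. By pigeonholing, there is a set $E$ of heavy entries with a common $W$, a common cone, and mass $\mu\ge cN^{-1/20}$. For $e\in E$ and $U\subseteq[k]\setminus W$,
$$p_W(e_W)>N^{1/5-(|W|+1)/2},\qquad p_{W\cup U}(e_{W\cup U})\le p_W(e_W)N^{-|U|/2}. \tag{12}$$

Call $x\in[N]^W$ *rich* if the mass of $\{e\in E:e_W=x\}$ is positive and at least $\mu p_W(x)/2$. The rich tuples carry mass at least $\mu/2$. Take a maximal family $x^1,\dots,x^R$ of rich tuples that differ pairwise in every coordinate. Since $B$ is $K$-balanced, maximality gives $R\ge\mu N/(2kK)\ge2$.

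For $i\in W$, let $\sigma_i$ be the partial matching $x^j_i\mapsto x^{j+1}_i$, with $j$ taken modulo $R$. It has no fixed point. For $i\notin W$, let the $\sigma_i$ be independent uniform permutations. Put
$$T_j=\sum_{e\in E:\ e_W=x^j,\ \sigma e\in E}p(e)p(\sigma e),\qquad t_j=p_W(x^j)p_W(x^{j+1})N^{-(k-|W|)}.$$
Richness gives $\mathbb ET_j\ge\mu^2t_j/4$.

For the second moment, condition on $\sigma e=e'$ for a pair that can be counted in $T_j$. Consider such pairs $(f,f')$ for which $f$ agrees with $e$ exactly on $W\cup U$. The event $\sigma f=f'$ forces $f'$ to agree with $e'$ on $W\cup U$, and it has conditional probability at most $(N-1)^{-(k-|W|-|U|)}$. By (12), these pairs have total weight $\sum p(f)p(f')\le p_W(x^j)p_W(x^{j+1})N^{-|U|}$. Summing over $U$ gives $\mathbb ET_j^2\le Ct_j\mathbb ET_j$. By Hölder's inequality and (12),
$$\mathbb E\sqrt{T_j}\ge\frac{(\mathbb ET_j)^{3/2}}{(\mathbb ET_j^2)^{1/2}}\ge c\mu^2\sqrt{t_j}\ge c\mu^2N^{1/5-(k+1)/2}.$$

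We finish as in Littlewood's mixed-norm inequality. Fix $i_0\in W$. Put independent uniform signs on the entries of the matchings $\sigma_i$ with $i\ne i_0$. Then choose the signs of $\sigma_{i_0}$ so that each of its $R$ entries contributes nonnegatively to $\Phi_B$. The $j$th contribution is the absolute value of a polynomial in the random signs. Its squared coefficients sum to at least $T_j/4$, because of the common cone. By (F4),
$$\|\Phi_B\|\ge c\sum_j\mathbb E\sqrt{T_j}\ge c\mu^3N^{1/5-(k-1)/2}\ge cN^{1/20-(k-1)/2}.$$
This contradicts (4).

(b) By transposition, we may assume $|U|\le k/2$. Then $|U|=1$ or $|U|\le k-2$. Let $M_1,\dots,M_d$ be the $U$-flattenings of the components of $B$, and put $G=\sum_aM_aM_a^\top$. Then $\|M_a\|_{op}^4\le\|G\|_F^2$ and $G(x,y)^2\le p_U(x)p_U(y)$. If $P_i=I$ for all $i\notin U$, then
$$\Phi_B(P_1,\dots,P_k)=\sum_{x,y}G(x,y)\prod_{i\in U}P_i(x_i,y_i).$$

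Fix $i_0\in U$. The entries with $x_{i_0}=y_{i_0}$ contribute at most $K/N$ to $\|G\|_F^2$. We bound the contribution of the other entries in two ways.

- If $|U|=1$, take $P_{i_0}=\operatorname{sign}(G)/N$ with its diagonal erased. Since $|G(x,y)|\le K/N$, the contribution is at most $K\|\Phi_B\|\le K\sqrt{L/N}$.
- If $|U|\le k-2$, take independent uniform signed permutation matrices on $U$ and erase the diagonal of $P_{i_0}$. The contribution equals $N^{|U|}\mathbb E\Phi_B^2$, which is at most $L/N$.

Thus $\|M_a\|_{op}\le C(L/N)^{1/8}\le N^{-1/40}$. By (a), deleting the heavy entries changes $M_a$ by at most $N^{-1/40}$ in Frobenius norm. $\square$

**Proposition 3** (Fourth moments). *Let $B$ be as in Proposition 1, and assume (4). The variables defined in Step 1 of its proof satisfy:*

*(a)* $\operatorname{Av}\mathbb E\,X_\alpha^2X_\beta^2\le C$;

*(b)* $\operatorname{Av}\mathbb E\sum_\ell Z_{\alpha,\ell}^2Z_{\beta,\ell}^2\le CN^{-1/20}$;

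*(c)* $\operatorname{Av}\mathbb E\,(\mathbb E_*X_\alpha X_\beta)^2\le CN^{-1/20}$;

*(d)* $\operatorname{Av}\mathbb E\sum_\ell(\mathbb E_*Z_{\alpha,\ell}^2)^2\le CN^{-1/20}$.

*Proof of Proposition 3.* On $[N]^4$, let $I_0$ indicate that all four coordinates are equal. Let $I_1,I_2,I_3$ indicate equality within the pairs $12|34$, $13|24$ and $14|23$, respectively.

*Step 1: contractions.* For $s\in\{0,1,2,3\}^k$, put $Q=\{i:s_i=0\}$ and
$$\Gamma(s)=\max_{a_1,\dots,a_4\in[d]}\Big|\sum_{e^1,\dots,e^4}\ \prod_{j=1}^4\tilde B^{a_j}_{e^j}\ \prod_{i=1}^kI_{s_i}(e^1_i,\dots,e^4_i)\Big|.$$
Fix the common value $x\in[N]^Q$ of the four tuples on $Q$. Let $M_1,\dots,M_4$ be the flattenings of the four resulting slices along $U=\{i:s_i=1\}$. The remaining sum is the inner product of $M_1^\top M_2$ with a rearrangement of the entries of $M_3^\top M_4$. Its absolute value is at most
$$\|M_1^\top M_2\|_F\,\|M_3^\top M_4\|_F\le p_Q(x)^2.$$
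It vanishes unless $x=e_Q$ for some entry $e$ that is not heavy. Summing over $x$ gives
$$\Gamma(s)\le\begin{cases}1&\text{if }Q=\emptyset,\\ K/N&\text{if }|Q|=1,\\ N^{1/5-(|Q|+1)/2}&\text{whenever }Q\ne\emptyset.\end{cases} \tag{13}$$
Since $\|M_1^\top M_2\|_F\le\|M_1\|_{op}\|M_2\|_F$, Proposition 2(b) also gives
$$\Gamma(s)\le4N^{-1/20}\quad\text{if }Q=\emptyset,\ s_1=1,\ s_2=2. \tag{14}$$

*Step 2: expansion.* Expand each of the four quantities as a sum of products $\prod_{j=1}^4\langle\tilde B_{e^j},\tilde B_{f^j}\rangle$. In (a)–(c), the factors $j=1,2$ come from $\alpha$ and the factors $j=3,4$ come from $\beta$. In (c), the factors $1,3$ share one conditional expectation and the factors $2,4$ share the other. In (d), the shared pairs are $1,2$ and $3,4$.

The coefficient of such a product factors over the modes. Write $I_s\otimes I_t$ for $I_s(e^1_i,\dots,e^4_i)\,I_t(f^1_i,\dots,f^4_i)$, and put $I_s'=I_s-I_0$. Distribute the normalization $N^{2(k+1)}$ as $N^4$ to mode $1$ and $N^2$ to each other mode. The factors are as follows.

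- Mode $1$ gives $N\,I_0\otimes I_1$ in (a)–(c), and $N^2I_0\otimes I_0$ in (d).
- Each mode $i\ge3$, and mode $2$ in (a), gives the scaled fourth moment of a signed permutation matrix:
$$N\,I_0\otimes I_0+\frac N{N-1}\sum_{s=1}^3I'_s\otimes I'_s.$$
- In (b), mode $2$ gives the same expression with the sum multiplied by $(b-1)/(N-1)$. This is the probability that two distinct rows share a block.
- In (c), distinct entries of $P_2$ are uncorrelated under $\mathbb E_*$. Also $\mathbb E_*P_2(u,u')^2$ is $1/b$ if row $u$ and column $u'$ have the same block number, and $0$ otherwise. So mode $2$ gives $(N/b)I_0\otimes I_0$, plus bounded multiples of $I_0\otimes I_2'$, $I_2'\otimes I_0$ and $I_2'\otimes I_2'$.
- In (d), both rows and both columns must have the same block number. So mode $2$ gives $(N/b)I_0\otimes I_0$, plus bounded multiples of $I_0\otimes I_1'$ and $I_1'\otimes I_0$, plus at most $b/N$ times $I_1'\otimes I_1'$.

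Multiply out in terms of $I_0,\dots,I_3$, and expand the inner products into components. This leaves boundedly many terms. Each term has two patterns $s,s'$, with zero sets $Q\ni1$ and $Q'$, and its absolute value is at most
$$CN^{1+|Q\cap Q'|}\,\Gamma(s)\Gamma(s'). \tag{15}$$
If $Q'\ne\emptyset$, then (13) bounds (15) by $CN^{2/5-|Q\triangle Q'|/2}$.

*Step 3: parts (a)–(c).* Here $1\in Q\setminus Q'$, so the terms with $Q'\ne\emptyset$ are $O(N^{-1/10})$. By (13), the terms with $Q'=\emptyset$ and $|Q|\ge2$ are $O(N^{-3/10})$. The remaining terms have $Q=\{1\}$ and $Q'=\emptyset$, and each is at most $C\Gamma(s')\le C$. This proves (a).

In (b), these remaining terms carry an extra factor $O(b/N)=O(N^{-1/2})$. In (c), they have $s_1'=1$ and $s_2'=2$, so (14) applies.

*Step 4: part (d).* Here $1\in Q\cap Q'$. If $2\in Q\triangle Q'$, the term is $O(N^{-1/10})$. Otherwise the coefficient from mode $2$ improves (15) by a factor $1/b$ or $b/N$. Both equal $N^{-1/2}$, so the term is again $O(N^{-1/10})$. $\square$

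## 3 Q&A

1. **Does symmetry of the tensor change the answer?**

   Not in order of magnitude. Hu (2022) points out that counting unfixed edges is harder for super-symmetric tensors. Corollary 1 needs only the average of this count over $S_n$.

   Take one independent standard Gaussian value per $m$-subset, and zeros at repeated indices. The mean $h(\pi)$ of $\mathcal E_{\mathcal A}(\pi)$ is $2\,m!$ times the number of subsets moved by $\pi$. It depends only on the cycle type, and $\bar h=2\,m!\big(\binom nm-1\big)$. Hence no real tensor tracks $h$ uniformly within $o(n^m\delta_n)$. The symmetric Gaussian tensor tracks it within $O(n^m\delta_n)$, by the Hanson–Wright inequality and a union bound.

2. **Can a designed tensor do better on permutations that move few points?**

   Yes. Let $m=2$ and let $\mathcal A$ be a Hadamard matrix. Let $\pi$ move $j$ points and have permutation matrix $I+\Delta$. Orthogonality gives
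   $$F_{\mathcal A}(\pi)=n^2-2nj+\langle\Delta\mathcal A\Delta^\top,\mathcal A\rangle,$$
   and the last term is at most $4j^2$ in absolute value. The ratio in (1) is then at most $10j/n$, which is $o(\delta_n)$ for $j=o(\sqrt{n\log n})$. So an argument using only transpositions, or other permutations of small support, cannot prove Corollary 1.

3. **What does Theorem 1 say about representations of $S_n$?**

   Let $\lambda$ have fixed level $k\ge2$, so that $\dim S^\lambda=\Theta(n^k)$, and let $\chi_\lambda$ be its character. Then
   $$\min_{u\in S^\lambda,\ \|u\|=1}\ \max_{\pi}\Big|\langle\pi u,u\rangle-\frac{\chi_\lambda(\pi)}{\dim S^\lambda}\Big|=\Theta_k\Big(\sqrt{\frac{\log n!}{\dim S^\lambda}}\Big).$$
   The lower bound is Theorem 1 with $m=k$, together with (F1). A random unit vector gives the upper bound, by concentration on the sphere.

4. **What is not proved?**

   The order $m$ is fixed, and the best constant is not determined. The lower bound concerns the two-sided estimate (1). We do not show that the deviation has a prescribed sign, so the one-sided inequality used for the MLE in Hu (2022) is not covered on its own. We make no claim about the recovery threshold for the correlation $\rho$.

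## References

Alon, N. (2003). Problems and results in extremal combinatorics I. *Discrete Mathematics*, 273.

Bollobás, B. and Scott, A. (2011). Intersections of graphs. *Journal of Graph Theory*, 66.

Bollobás, B. and Scott, A. (2015a). Intersections of hypergraphs. *Journal of Combinatorial Theory, Series B*, 110.

Bollobás, B. and Scott, A. (2015b). Intersections of random hypergraphs and tournaments. *European Journal of Combinatorics*, 44.

Diaconis, P. (1988). *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics.

Erdős, P. and Spencer, J. (1972). Imbalances in $k$-colorations. *Networks*, 1.

Ganassali, L. (2020). Sharp threshold for alignment of graph databases with Gaussian weights. *arXiv:2010.16295*.

Hu, J. (2022). MLE phase transition of Gaussian tensor matching (Positive part of non-symmetric observations, Q&A). Note dated May 17, 2022.

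Larsen, K. G. and Nelson, J. (2017). Optimality of the Johnson–Lindenstrauss lemma. *Proceedings of FOCS 2017*.

Lee, C., Loh, P.-S. and Sudakov, B. (2013). Self-similarity of graphs. *SIAM Journal on Discrete Mathematics*, 27. arXiv:1201.0924.

Ma, J., Naves, H. and Sudakov, B. (2015). Discrepancy of random graphs and hypergraphs. *Random Structures & Algorithms*, 47. arXiv:1302.3507.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
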